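# A square-root gap for perturbations of Feynman–Kac models, and the order of the error at the confinement threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\omega(\Delta)$ be the largest total variation error, over all times, that local errors of size $\Delta$ can cause in the prediction and updated flows of a Feynman–Kac model with positive potentials. Del Moral and Gerber bound it by $C\Delta\log(1+1/\Delta)$ under a confinement condition. We prove, with no further assumption, that either $\omega(\Delta)\le C\Delta$ or $\omega(\Delta)\ge c\sqrt\Delta$ for all $\Delta\le1$. Every nondecreasing concave rate between $\sqrt\Delta$ and $1$ occurs, up to constants.

The confinement condition involves a survival rate $q$, a Doeblin constant $\xi$ and a level $\varrho<q^2$. Assuming $q(1+\xi^{-2})<1$, we find the order of the worst error at every level $\varrho\in(0,1)$. It is $\kappa+\sqrt{\kappa^2+\Delta}$, where $\kappa=\varrho-q^2/(1-q\xi^{-2})$. We also show that the logarithm is attained in the Kolmogorov norm if the Hardy–Krause condition is dropped, so that the abstract perturbation theorem of Del Moral and Gerber is sharp.

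## 1 Introduction

### 1.1 Feynman–Kac models and objectives

A model on a measurable space $(E,\mathcal E)$ consists of an initial law $\eta_1$, measurable potentials $G_t:E\to(0,1]$ and Markov kernels $M_{t+1}$, for $t\ge1$. Put $Q_{t+1}(x,dy)=G_t(x)M_{t+1}(x,dy)$ and
$$\Psi_t(\mu)(dx)=\frac{G_t(x)\mu(dx)}{\mu(G_t)},\qquad \Phi_{t+1}(\mu)=\Psi_t(\mu)M_{t+1}.$$
The prediction flow is $\eta_{t+1}=\Phi_{t+1}(\eta_t)$, and the updated flow is $\widehat\eta_t=\Psi_t(\eta_t)$.

The local errors of a sequence of probability measures $\mu_t$ are $\zeta_1=\mu_1-\eta_1$ and $\zeta_{t+1}=\mu_{t+1}-\Phi_{t+1}(\mu_t)$. We call the sequence a *$\Delta$-perturbation* if $\|\zeta_t\|_{\rm tv}\le\Delta$ for all $t$. The *modulus* of the model is
$$\omega(\Delta)=\sup_{\Delta\text{-perturbations}}\ \sup_{t\ge1}\ \|\mu_t-\eta_t\|_{\rm tv}\vee\|\Psi_t(\mu_t)-\widehat\eta_t\|_{\rm tv}.$$
A finite sequence can be continued without local error, so $\omega$ also controls finite horizons.

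Given $q,\varrho\in(0,1)$, $\xi>1$ and $m\in(0,1]$, let $\mathsf C_t=\{G_t\ge\varrho\}$ and consider the following condition.

**(A$_\varrho$)** There are measurable sets $D_t$ and measures $\nu_{t+1}$ such that $\eta_1(D_1)\ge m$ and, for all $t\geq1$:

- **a.** $Q_{t+1}(x,D_{t+1})\ge q$ for $x\in D_t$;
- **b.** $\xi^{-1}\nu_{t+1}(\Gamma)\le Q_{t+1}(x,\Gamma)\le\xi\,\nu_{t+1}(\Gamma)$ for $x\in\mathsf C_t$ and measurable $\Gamma\subseteq\mathsf C_{t+1}$.

Del Moral and Gerber (2026), cited below as [DG], assume (A$_\varrho$) with $\varrho<q^2$, together with a non-vanishing condition. Their Theorem 4.13 and Proposition 4.14 give
$$\omega(\Delta)\le C\,\vartheta(\Delta),\qquad \vartheta(\Delta)=\Delta\log(1+1/\Delta).\tag{1.1}$$
They leave open whether the logarithm is needed. We study two wider questions. Which rates can a Feynman–Kac model have at all? How does the worst error change as $\varrho$ is raised?

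### 1.2 Main results

The first result summarizes Theorems 3.1 and 3.2.

**Theorem 1.** *For every model, either $\omega(\Delta)\le C\Delta$ for all $\Delta\in(0,1]$, or $\omega(\Delta)\ge c\sqrt\Delta$ for all $\Delta\in(0,1]$. The positive constants depend on the model. Conversely, every nondecreasing concave $\varphi$ with $\sqrt\Delta\le\varphi(\Delta)\le1$ is, up to constants, the modulus of a time-homogeneous model.*

Thus no model has modulus of order $\vartheta(\Delta)$, or of order $\Delta^\gamma$ with $1/2<\gamma<1$. Any hypotheses that give (1.1) also give a linear bound.

The second result summarizes Theorem 4.1 and is the main technical contribution.

**Theorem 2.** *Fix $q,\xi,m$ with $q(1+\xi^{-2})<1$, and put*
$$\varrho_\star=\frac{q^2}{1-q\xi^{-2}},\qquad\kappa=\varrho-\varrho_\star .$$
*The supremum of $\omega(\Delta)$ over the models satisfying (A$_\varrho$) is of order $\kappa+\sqrt{\kappa^2+\Delta}$, uniformly in $\varrho\in(0,1)$ and $\Delta\in(0,1]$.*

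| Level | Order of the worst error |
|---|---|
| $\varrho\le\varrho_\star-\sqrt\Delta$ | $\Delta/(\varrho_\star-\varrho)$ |
| $\varrho$ within $\sqrt\Delta$ of $\varrho_\star$ | $\sqrt\Delta$ |
| $\varrho\ge\varrho_\star+\sqrt\Delta$ | $\varrho-\varrho_\star$ |

At $\varrho=\varrho_\star$ the two theorems meet: every model is either linear or of exact order $\sqrt\Delta$. Since $\varrho_\star\downarrow q^2$ as $\xi\to\infty$, the value $q^2$ in [DG] is the best threshold that does not involve $\xi$.

Section 5 concerns the Kolmogorov norm. The gap persists there if the Hardy–Krause condition of [DG] holds and $\inf_t\eta_t(G_t)>0$. Without the Hardy–Krause condition, we construct a uniformly mixing model that satisfies their abstract condition (A$^\star$) and has error of exact order $\vartheta(\Delta)$. We also show that the worst-case number of particles needed on a horizon $T$ jumps from $O(\log T)$ to at least $e^{cT}$ when $\varrho$ passes $\varrho_\star$. This holds for a small fixed accuracy and for kernels with a one-step smoothing property.

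### 1.3 Related work and novelty

A bound of the form (1.1), in the Kolmogorov norm, appears in Gerber (2025) for a one-dimensional Gaussian model. Exponential stability and Lipschitz estimates are classical under mixing (Del Moral and Guionnet, 2001; Le Gland and Oudjane, 2004). For local Doeblin and Lyapunov conditions, see Douc et al. (2009), Whiteley (2013), Bansaye et al. (2022) and Del Moral, Horton and Jasra (2023). Rudolf and Wang (2021) prove linear perturbation bounds for quasi-stationary distributions under a spectral gap. Del Moral, Gerber and Jasra (2026) obtain the Monte Carlo rate, uniformly in time, under Lyapunov conditions.

A linear bound for fixed $\varrho<\varrho_\star$ is therefore of a familiar kind. To our knowledge, Theorem 1 and the two-sided estimate through the critical level are new. At that level exponential stability fails. Convergence at rate $1/n$ is known for reducible time-homogeneous models (Champagnat and Villemonais, 2022). We need this rate uniformly over a class of time-inhomogeneous models with no given decomposition into components.

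The closest antecedent of Theorem 1 is due to Tikhomirov (2015). For $C^2$ diffeomorphisms of a compact manifold, he shows that Hölder shadowing with exponent above $1/2$ implies structural stability, and hence Lipschitz shadowing. Our exponent has the same origin, a quadratic nonlinearity. Here the state is a measure, perturbations must preserve positivity, and information at a single value of $\Delta$ suffices. The statement also resembles the square-root bound on the critical magnetization of Aizenman and Barsky (1987).

We borrow two standard devices. Passing from a summed bound to exponential decay goes back to Datko (1972). Using a strong and a weak norm goes back to Doeblin and Fortet (1937), and we combine the two norms in the manner of Hairer and Mattingly (2011).

### 1.4 Organization of the article

Section 2 collects elementary identities. Sections 3 and 4 prove Theorems 1 and 2 and can be read independently. Section 5 treats the Kolmogorov norm and particle filters, and Section 6 lists what remains open. The critical forgetting estimate is proved in Appendix A.

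## 2 Notation and definitions

We write $\|\nu\|_{\rm tv}=\sup_\Gamma|\nu(\Gamma)|$, $\|f\|=\sup|f|$ and $\operatorname{osc}f=\sup f-\inf f$. For probability measures, $|\mu(f)-\mu'(f)|\le\|\mu-\mu'\|_{\rm tv}\operatorname{osc}f$. The positive and negative parts of $\kappa$ are $\kappa_+$ and $\kappa_-$.

For kernels, $Q_{s,t}=Q_{s+1}\cdots Q_t$, and $Q_{t,t}$ is the identity. Set $\Phi_{s,t}(\mu)=\mu Q_{s,t}/\mu Q_{s,t}1$. Then
$$\Phi_{s,t}(\mu')(f)-\Phi_{s,t}(\mu)(f)=\frac{(\mu'-\mu)Q_{s,t}\big(f-\Phi_{s,t}(\mu)(f)\big)}{\mu'Q_{s,t}1}.\tag{2.1}$$
We use the telescoping identity
$$\mu_t-\Phi_{r,t}(\mu_r)=\sum_{s=r+1}^t\big[\Phi_{s,t}(\mu_s)-\Phi_{s,t}(\mu_s-\zeta_s)\big].\tag{2.2}$$
For $r=0$ the left side is read as $\mu_t-\eta_t$.

Let $\bar G_t=G_t/\eta_t(G_t)$ and $B=\sup_t\|\bar G_t\|\in[1,\infty]$. The identity $\widehat\eta_t(f)-\Psi_t(\mu)(f)=(\eta_t-\mu)\big(\bar G_t\,(f-\Psi_t(\mu)(f))\big)$ gives
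$$\|\Psi_t(\mu)-\widehat\eta_t\|_{\rm tv}\le B\,\|\mu-\eta_t\|_{\rm tv}.\tag{2.3}$$

For $\Delta\le1$, any points $x_t\in E$ define a $\Delta$-perturbation by
$$\mu_1=(1-\Delta)\eta_1+\Delta\delta_{x_1},\qquad\mu_{t+1}=(1-\Delta)\Phi_{t+1}(\mu_t)+\Delta\delta_{x_{t+1}}.\tag{2.4}$$

## 3 A gap between linear and square-root errors

### 3.1 A general lower bound

For bounded measurable $f$ and $s\le t$, let
$$L_{s,t}f=\frac{Q_{s,t}(f-\eta_t(f))}{\eta_sQ_{s,t}1}.$$
These operators describe the linearized flow. Its exponential stability is the following condition.

**(L)** There are $C<\infty$ and $\beta\in(0,1)$ such that $\operatorname{osc}(L_{s,t}f)\le C\beta^{t-s}\operatorname{osc}f$ for all $s\le t$ and all $f$.

**Theorem 3.1.** *For every model the following hold, for all $\Delta\in(0,1]$.*

1. *If $B<\infty$ and (L) holds, then $\omega(\Delta)\le C'\Delta$ for a constant $C'$.*
2. *If $B<\infty$ and (L) fails, then $\omega(\Delta)\ge\frac13\sqrt{\Delta/B}$.*
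3. *If $B=\infty$, then $\omega(\Delta)\ge\frac12$.*

*Proof.* Fix $t$ and $f$, and write $g_s=L_{s,t}f$. Then
$$\eta_s(g_s)=0,\qquad\Phi_{s+1}(\mu)(g_{s+1})=\frac{\mu(g_s)}{\mu(\bar G_s)},\qquad|\mu(\bar G_s)-1|\le B\|\mu-\eta_s\|_{\rm tv}.\tag{3.1}$$

*Part 1.* By (3.1), a $\Delta$-perturbation satisfies
$$\mu_t(f)-\eta_t(f)=\sum_{s=1}^t\zeta_s(g_s)\prod_{r=s}^{t-1}\mu_r(\bar G_r)^{-1}.$$
Suppose that the prediction errors before time $t$ are at most $\epsilon_0=(1-\beta)/(2B)$. Then $\mu_r(\bar G_r)\ge(1+\beta)/2$ for $r<t$, so the error at time $t$ is at most $C\Delta(1+\beta)/(1-\beta)$. For small $\Delta$ this is at most $\epsilon_0$, and the bound holds at all times by induction. Now use (2.3), and enlarge the constant to cover the remaining $\Delta$.

*Part 2.* By monotonicity we may assume $\Delta<1$. Put $\epsilon=\frac13\sqrt{\Delta/B}$ and suppose that $\omega(\Delta)\le\epsilon$. We prove (L).

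Since $\eta_s(g_s)=0$, we can choose $x_s$ such that $g_s(x_s)$ is nonnegative and arbitrarily close to $\sup g_s$. Consider the perturbation (2.4), and let $\theta=(1-\Delta)/(1+B\epsilon)$. By (3.1) and induction,
$$\mu_s(g_s)\ge\Delta\sum_{r\le s}\theta^{s-r}g_r(x_r),\qquad s\le t.$$
The left side equals $(\mu_s-\eta_s)(g_s)$, so it is at most $\epsilon\operatorname{osc}g_s$. Pass to the suprema and add the same inequality for $-f$. This gives
$$\Sigma_s:=\sum_{r\le s}\theta^{s-r}\operatorname{osc}g_r\le\frac{2\epsilon}\Delta\operatorname{osc}g_s .$$
Hence
$$\theta\,\Sigma_{s-1}=\Sigma_s-\operatorname{osc}g_s\le\Big(1-\frac\Delta{2\epsilon}\Big)\Sigma_s.$$
We have $2\epsilon(\Delta+B\epsilon)\le\frac89\Delta$, so $\theta\ge1-\Delta-B\epsilon>1-\Delta/(2\epsilon)$. Therefore $\Sigma_{s-1}\le\beta\Sigma_s$ for some $\beta\in(0,1)$ independent of $s,t,f$. It follows that $\operatorname{osc}g_s\le\Sigma_s\le(2\epsilon/\Delta)\beta^{t-s}\operatorname{osc}f$, which is (L).

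*Part 3.* Given $R>1/\Delta$, choose $t$ such that $\Gamma=\{\bar G_t\ge R\}$ contains a point $x$. Markov's inequality gives $\eta_t(\Gamma)<\Delta$. So both $\eta_t(\,\cdot\mid\Gamma^c)$ and $(1-\Delta)\eta_t+\Delta\delta_x$ are values at time $t$ of $\Delta$-perturbations. After updating, the first gives $\Gamma$ mass zero and the second gives it mass at least $\Delta R/(1+\Delta R)$. Thus $2\omega(\Delta)\ge\Delta R/(1+\Delta R)$. Let $R\to\infty$. ∎

### 3.2 Rates above the gap

**Theorem 3.2.** *Let $\varphi:(0,1]\to(0,1]$ be nondecreasing, with $\varphi(\Delta)/\Delta$ nonincreasing and $\varphi(\Delta)\ge\sqrt\Delta$. There is a time-homogeneous model on a countable space, with $\frac13\le G\le1$, such that $c\varphi\le\omega\le C\varphi$ on $(0,1]$. The constants are absolute.*

*Proof.* The function $\varphi(\Delta)/\Delta$ is continuous, equals $1$ at $1$, and tends to infinity at $0$. Choose $1=\Delta_0>\Delta_1>\cdots$ such that $\varphi_k:=\varphi(\Delta_k)=2^k\Delta_k$. Let $n_k\ge0$ be the least integer with
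$$\Lambda_k:=\sum_{i=0}^{n_k}(1+\varphi_k)^i\ge2^k.$$
Minimality gives $\Lambda_k\le3\cdot2^k$.

The state space consists of a point $0$ and the rows $R_k=\{(k,i):0\le i\le n_k\}$, $k\ge0$. Set $\eta_1=\delta_0$ and
$$3Q(0,\cdot)=\delta_0,\qquad3Q((k,i),\cdot)=\delta_0+\mathbf 1_{\{i<n_k\}}(1+\varphi_k)\,\delta_{(k,i+1)}.$$
Then $\eta_t=\delta_0$ and $1\le\bar G\le3$. Fix $\Delta\in(\Delta_{k+1},\Delta_k]$, so that $2^k\Delta\le\varphi(\Delta)\le2^{k+1}\Delta$.

*Upper bound.* A $\Delta$-perturbation satisfies $\mu_{t+1}\le3\mu_tQ+\zeta_{t+1}^+$, and $\zeta_t^+$ has mass at most $\Delta$. Iterating gives $\mu_t(R_j)\le\Delta\Lambda_j$. The rows $j\le k$ therefore carry mass at most $6\varphi(\Delta)$.

Let $p_t$ be the mass of the rows $j>k$, and let $r=1+\varphi(\Delta)$. These rows have $1+\varphi_j\le r$, so
$$p_{t+1}\le\frac{rp_t}{1+rp_t}+\Delta.$$
Put $\bar p=3\varphi(\Delta)$. If $\bar p<1$, then $\bar p-r\bar p/(1+r\bar p)\ge2\varphi(\Delta)^2\ge\Delta$. Hence $p_t\le\bar p$ for all $t$, and this is trivial if $\bar p\geq1$. By (2.3), $\omega(\Delta)\le27\varphi(\Delta)$.

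*Lower bound.* It suffices to treat $\Delta\le1/2$. Use (2.4) with $x_t=(k,0)$, and now let $p_t=\mu_t(R_k)$. We have $\Delta\le p_t\le\Delta(1+\varphi_k)^t/\varphi_k$, so $\sum_{t\le n_k}p_t\le\Delta\Lambda_k/\varphi_k\le3$. Since $\mu_t(\bar G)\le1+2p_t$,
$$p_{n_k+1}\ge\Delta\Lambda_k\prod_{t\le n_k}\frac{1-\Delta}{1+2p_t}\ge\Delta\Lambda_k\exp\Big(-4\sum_{t\le n_k}p_t\Big)\ge\tfrac12e^{-12}\varphi(\Delta).\qquad∎$$

## 4 The confinement threshold

### 4.1 Context and general result

Fix $q,\xi,m$ with $q(1+\xi^{-2})<1$. This inequality is automatic if $q\le1/2$. In this section and in Appendix A, constants depend only on $(q,\xi,m)$ unless stated otherwise. Put
$$a=\xi^{-2},\qquad b=q^{-1}-a>1,\qquad\varrho_\star=q/b,\qquad\kappa=\varrho-\varrho_\star.$$

**Theorem 4.1.** *There are $c,C>0$ such that, for every $\varrho\in(0,1)$:*

1. *every model satisfying (A$_\varrho$) has $\omega(\Delta)\le C\big(\kappa+\sqrt{\kappa^2+\Delta}\big)$ for all $\Delta\in(0,1]$;*
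2. *some three-state model satisfying (A$_\varrho$) has $\omega(\Delta)\ge c\big(\kappa+\sqrt{\kappa^2+\Delta}\big)$ for all $\Delta\in(0,1]$.*

**Remark 4.2.** The proof of [DG, Lemma 4.8] bounds a product of two normalizing constants below by a multiple of $q^{t-s}$, whereas condition a gives $q^{2(t-s)}$. As far as we can see, that argument requires $\varrho<q^4$. We do not use that lemma. Since $\xi$ can always be increased, Theorem 4.1 confirms (1.1) for positive potentials in the whole range $\varrho<q^2$, without the logarithm and without the non-vanishing condition.

### 4.2 A three-state model

*Proof of part 2 of Theorem 4.1.* Let $E=\{0,1,2\}$ and $\eta_1=\delta_0$. Take $0<\varrho_t<\varrho$ with $\varrho_t\to\varrho$, and set
$$Q_{t+1}=\begin{pmatrix}q&0&0\\ qa&0&qb\\0&\varrho_t&0\end{pmatrix}.\tag{4.1}$$
The potential is $G_t=(q,1,\varrho_t)$, so $\mathsf C_t\subseteq\{0,1\}$. Condition (A$_\varrho$) holds with $D_t=\{0\}$ and $\nu_{t+1}=(q/\xi)\delta_0$. Also $\eta_t=\delta_0$.

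Use (2.4) with $x_t=1$. Write $u_t=\mu_t(\{1\})$ and $\omega=\omega(\Delta)$. Then $\Delta\le u_t\le\omega$ and $\mu_t(G_t)\le q+\omega$. Following the path $1\to2\to1$ gives
$$u_{t+2}\ge\Delta+\frac{\varrho_{t+1}}{\varrho_\star}\,\frac{(1-\Delta)^2}{(1+\omega/q)^2}\,u_t.$$
Let $y=4\omega/q$. The coefficient of $u_t$ converges to a number $\theta\ge(\varrho-y)/\varrho_\star$. Taking upper limits, we find that $\theta<1$ and
$$\Delta\le(1-\theta)\,\omega\le(y-\kappa)\,\omega/\varrho_\star.$$
Thus $y(y-\kappa)\ge4\Delta/b$, and so $2y\ge\kappa+\sqrt{\kappa^2+16\Delta/b}$. The result follows because $z\mapsto\kappa+\sqrt{\kappa^2+z}$ is nonnegative, increasing and concave. ∎

### 4.3 Stability properties of the semigroup

Part 1 is trivial when $\kappa$ is bounded below by a positive constant. We therefore assume $\varrho\le(\varrho_\star+q)/2$, which implies $D_t\subseteq\mathsf C_t$. Put
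$$\alpha=\frac{\varrho\vee\varrho_\star}q,\qquad\alpha_0=\frac{1+1/b}2,\qquad\lambda=\alpha b=1+\frac{\kappa_+}{\varrho_\star},$$
so that $1/b\le\alpha\le\alpha_0<1$.

*In this subsection and in Appendix A we replace $Q_t$ by $Q_t/q$.* This does not change $\Phi_{s,t}$. Split $Q_{t+1}=P_{t+1}+K_{t+1}$, where
$$P_{t+1}(x,dy)=\mathbf 1_{\mathsf C_t}(x)\,Q_{t+1}(x,dy)\,\mathbf 1_{\mathsf C_{t+1}}(y).$$
Let $\sigma_{t+1}=\nu_{t+1}(\,\cdot\cap\mathsf C_{t+1})/(q\xi)$. The sets $D_t$ are nonempty, and (A$_\varrho$) gives
$$\begin{aligned}&P_{t+1}(x,D_{t+1})\ge1\ \text{ on }D_t,&&\sigma_{t+1}(D_{t+1})\ge a,\\&\sigma_{t+1}\le P_{t+1}(x,\cdot)\le\sigma_{t+1}/a\ \text{ on }\mathsf C_t,\\&Q_{t+1}1\le a+b\ \text{ on }\mathsf C_t,&&Q_{t+1}1\le\varrho/q\le\alpha\ \text{ off }\mathsf C_t.\end{aligned}\tag{4.2}$$

From $\mathsf C_t$, the kernel $K_{t+1}$ charges only $\mathsf C_{t+1}^c$ and has mass at most $b$. Hence $w_t=\mathbf 1_{\mathsf C_t}+\alpha\mathbf 1_{\mathsf C_t^c}$ satisfies $K_{t+1}w_{t+1}\le\lambda w_t$. It follows that
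$$\|K_{s,s+n}1\|\le b\lambda^n,\qquad\text{and}\qquad\|K_{s,s+n}1\|\le b(\varrho/\varrho_\star)^{\lfloor n/2\rfloor}\ \text{ if }\kappa<0.\tag{4.3}$$
For the second bound, multiply $K_{t+1}(x,\cdot)$ by $\varrho_\star/\varrho$ for $x\notin\mathsf C_t$. This preserves $K_{t+1}w_{t+1}\le w_t$, and at least $\lfloor n/2\rfloor$ of any $n$ consecutive $K$-steps start outside the sets $\mathsf C_t$.

Decomposing at the first and at the last $P$-step gives
$$Q_{s,t}=K_{s,t}+\sum_{j=s}^{t-1}K_{s,j}P_{j+1}Q_{j+1,t}=K_{s,t}+\sum_{j=s}^{t-1}Q_{s,j}P_{j+1}K_{j+1,t}.\tag{4.4}$$

**Lemma 4.3.** *There are constants $m_0\in(0,m]$ and $\bar\Delta>0$ with the following properties. If $0<z\le m_0$ and $\mu(D_t)\ge z$, then $\Phi_{t+1}(\mu)(D_{t+1})\ge2z/(1+\alpha_0)$. If $\Delta\le\bar\Delta$, every $\Delta$-perturbation has $\mu_t(D_t)\ge m_0$ for all $t$.*

*Proof.* By (4.2), $\mu Q_{t+1}(D_{t+1})\ge\mu(D_t)\vee a\mu(\mathsf C_t)$ and $\mu Q_{t+1}1\le\alpha_0+(a+b)\mu(\mathsf C_t)$. Therefore
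$$\frac1{\Phi_{t+1}(\mu)(D_{t+1})}\le\frac{\alpha_0}{\mu(D_t)}+\frac{a+b}a.$$
The first claim follows with $m_0=\frac m2\wedge\frac{a(1-\alpha_0)}{2(a+b)}$. The second follows by induction with $\bar\Delta=m_0(1-\alpha_0)/2$. ∎

The next estimate is the core of Theorem 4.1.

**Proposition 4.4.** *If $n\ge1$, $\lambda^n\le2$ and $\mu(D_s)\wedge\mu'(D_s)\ge m_0/2$, then*
$$\|\Phi_{s,s+n}(\mu)-\Phi_{s,s+n}(\mu')\|_{\rm tv}\le C/n.$$

*Proof.* See Appendix A. ∎

**Lemma 4.5.** *If $n\ge1$, $\lambda^n\le2$ and $\mu(D_s)\wedge\mu'(D_s)\ge m_0$, then, with the convention $1/0=\infty$,*
$$\|\Phi_{s,s+n}(\mu)-\Phi_{s,s+n}(\mu')\|_{\rm tv}\le C\Big(1\wedge\frac1{n\kappa_-}\Big)\|\mu-\mu'\|_{\rm tv}.$$

*Proof.* Let $t=s+n$, $0\le f\le1$ and $g=Q_{s,t}(f-\Phi_{s,t}(\mu)(f))$. Since $\mu(g)=0$,
$$g(x)=(\delta_x+\mu)Q_{s,t}1\cdot\Big[\Phi_{s,t}\Big(\frac{\delta_x+\mu}2\Big)(f)-\Phi_{s,t}(\mu)(f)\Big].$$
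Proposition 4.4 gives $\|g\|\le C\|Q_{s,t}1\|/n$.

By (4.2), $\mu'Q_{s,t}1\ge m_0(1\vee\sigma_{j+1}Q_{j+1,t}1)$ for $s\le j<t$. The first decomposition in (4.4) and the bounds (4.3) then give
$$\frac{\|Q_{s,t}1\|}{\mu'Q_{s,t}1}\le C\sum_{j=s}^t\|K_{s,j}1\|\le C\Big(n\wedge\frac1{\kappa_-}\Big).$$
Conclude with (2.1). ∎

### 4.4 Time-uniform error bounds

*Proof of part 1 of Theorem 4.1.* Since $\kappa+\sqrt{\kappa^2+\Delta}\ge\Delta/3$, we may assume $\Delta\le\bar\Delta$. Fix a $\Delta$-perturbation and let $\mathsf e=\sup_t\|\mu_t-\eta_t\|_{\rm tv}$.

Suppose that $n\ge1$ and $\lambda^n\le2$. Apply (2.2) with $r=(t-n)\vee0$. By Lemmas 4.3 and 4.5, each summand has norm at most $C\Delta$. If $r\ge1$, compare $\Phi_{r,t}(\mu_r)$ with $\eta_t$ by Proposition 4.4 or Lemma 4.5. This yields
$$\mathsf e\le Cn\Delta+\frac Cn,\qquad\text{and, if }\kappa<0,\qquad\mathsf e\le Cn\Delta+\frac C{n\kappa_-}\,\mathsf e .$$

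In the first inequality take $n=\lfloor\varrho_\star/(2\kappa_++2\sqrt\Delta)\rfloor$, for which $\lambda^n\le e^{1/2}$. We get $\mathsf e\le C(\kappa_++\sqrt\Delta)$, and this bound is trivial if $n=0$.

If $\kappa<0$, then $\lambda=1$. Taking $n=\lceil2C/\kappa_-\rceil$ in the second inequality gives $\mathsf e\le C'\Delta/\kappa_-$.

The quantity $\kappa+\sqrt{\kappa^2+\Delta}$ is of order $\kappa+\sqrt\Delta$ for $\kappa\ge0$, and of order $\sqrt\Delta\wedge(\Delta/\kappa_-)$ for $\kappa<0$. This proves the bound for the prediction flow. Lemma 4.3 gives $B\le1/(qm_0)$, so (2.3) covers the updated flow. ∎

## 5 Kolmogorov norm estimates and particle filters

Let $E\subseteq\mathbb R^d$ be a closed, possibly unbounded, hyper-rectangle, and let $\|\nu\|_{\rm K}=\sup_{x\in E}|\nu(E\cap(-\infty,x])|$. Write $\omega_{\rm K}(\Delta)$ for the supremum of $\|\mu_t-\eta_t\|_{\rm K}$ over all $t$ and all sequences with $\sup_t\|\zeta_t\|_{\rm K}\le\Delta$.

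### 5.1 The gap under a smoothing condition

The Hardy–Krause condition (B1) of [DG] implies the following property, by their Propositions 3.4(vii) and 3.7. It is all that we use.

**(K)** There is $V\in(0,\infty)$ such that $|(\mu-\mu')Q_{t+1}f|\le V\|f\|\,\|\mu-\mu'\|_{\rm K}$ for all $t$, all probability measures $\mu,\mu'$ and all bounded measurable $f$.

**Proposition 5.1.** *Assume (K) and $g:=\inf_t\eta_t(G_t)>0$. Then, with $C$ depending only on $(V,g)$,*
$$\omega(\Delta)\le C\big(\Delta+\omega_{\rm K}(\Delta)\big),\qquad\omega_{\rm K}(\Delta)\le\Delta+C\,\omega(C\Delta).$$
*In particular, either $\omega_{\rm K}(\Delta)=O(\Delta)$, or $\omega_{\rm K}(\Delta)\ge c\sqrt\Delta$ for all small $\Delta$.*

*Proof.* By (2.1) and (K),
$$\|\Phi_{t+1}(\mu)-\Phi_{t+1}(\mu')\|_{\rm tv}\le V\|\mu-\mu'\|_{\rm K}/\mu'(G_t).\tag{5.1}$$
Taking $\mu'=\eta_t$, and using $\|\cdot\|_{\rm K}\le\|\cdot\|_{\rm tv}$ and (2.3), gives the first inequality.

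For the second, suppose that $\sup_t\|\zeta_t\|_{\rm K}\le\Delta$. Put $\mu'_t=\mu_t-\zeta_t$ and $\Delta'=2V\Delta/g$. If $\omega(\Delta')\le g/2$, induction and (5.1) show that $\mu_t'(G_t)\ge g/2$ and that $\mu'_t$ is a $\Delta'$-perturbation. Hence $\omega_{\rm K}(\Delta)\le\Delta+\omega(\Delta')$. Otherwise $\omega_{\rm K}(\Delta)\le1\le2\omega(\Delta')/g$. The last assertion follows from Theorem 3.1. ∎

### 5.2 A model that attains the logarithm

The abstract theorem [DG, Theorem 4.3] derives the rate $\vartheta$ from a condition (A$^\star$), which combines exponential forgetting with a Lipschitz bound. Its conclusion cannot be improved.

**Proposition 5.2.** *There is a model on $[0,1]$, with $G_t=1$ and transition densities in $[\frac12,\frac32]$, such that*
$$\|\Phi_{s,t}(\mu)-\Phi_{s,t}(\mu')\|_{\rm K}\le2^{-(t-s)}\wedge2\|\mu-\mu'\|_{\rm K}\tag{5.2}$$
*and $c\,\vartheta\le\omega_{\rm K}\le C\vartheta$ on $(0,1]$.*

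By (5.2), this model satisfies (A$^\star$) with $f_t=1$ and with both metrics equal to the Kolmogorov distance.

*Proof.* Let $r_k$ take the values $1,-1,1,\dots$ on the $2^k$ dyadic intervals of length $2^{-k}$. For $k\ge1$ these functions are centered and orthonormal, and $\|r_k\,dx\|_{\rm K}=2^{-k}$. Let $k(t)$ run through the sequence $1;\ 2,1;\ 3,2,1;\dots$. Take $\eta_1=dx$ and
$$M_{t+1}(x,dy)=\big(1+\tfrac12r_{k(t)+1}(x)\,r_{k(t)}(y)\big)\,dy.$$
Then $\eta_t=dx$. With $k=k(s)$,
$$(\mu-\mu')Q_{s,s+n}=2^{-n}(\mu-\mu')(r_{k+1})\;r_{k+1-n}\,dx,\qquad1\le n\le k,$$
and the left side vanishes for $n>k$. Since $|(\mu-\mu')(r_{k+1})|\le2\wedge2^{k+2}\|\mu-\mu'\|_{\rm K}$, we obtain (5.2). By (2.2), $\omega_{\rm K}(\Delta)\le\sum_{n\ge0}(2^{-n}\wedge2\Delta)\le C\vartheta(\Delta)$.

For the lower bound, let $n\ge2$ and choose $s$ with $k(s+1)=n-1$. Put $\mu_t=dx$ for $t\le s$, and
$$\mu_{s+i}=(1+i2^{-i}r_{n+1-i})\,dx,\qquad1\le i\le n.$$
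These are probability measures. The local errors are $2^{-i}r_{n+1-i}\,dx$, each of norm $2^{-n-1}$. The error at time $s+n$ is $n2^{-n-1}$. Monotonicity of $\omega_{\rm K}$ completes the proof. ∎

### 5.3 Particle filters

Let $\eta_t^N$ be the bootstrap particle approximation. Thus $\eta^N_1$ is the empirical measure of $N$ independent draws from $\eta_1$, and $\eta^N_{t+1}$ is that of $N$ conditionally independent draws from $\Phi_{t+1}(\eta^N_t)$.

**Corollary 5.3.** *Assume $q(1+\xi^{-2})<1$ and $m<1$.*

1. *Let $\varrho\le\varrho_\star$, and assume (A$_\varrho$) and (K). For $p\in(0,1]$, with probability at least $1-p$,*
$$\max_{t\le T}\|\eta^N_t-\eta_t\|_{\rm K}\le C\Big(\frac{1+\log(T/p)}N\Big)^{1/4},$$
*where $C$ depends only on $(q,\xi,m,V,d)$.*
2. *Let $\varrho>\varrho_\star$. There are $c,C>0$, depending on $(q,\xi,\varrho)$, with the following property. For every large $N$, some model on $[0,2]$ satisfies (A$_\varrho$), satisfies (K) with $V=6$, and has*
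$$\mathbb P\Big(\max_{t\le C\log N}\|\eta^N_t-\eta_t\|_{\rm K}\ge c\Big)\ge0.9.$$

*Proof.* By [DG, Lemma 7.2], with probability at least $1-p$ all local Kolmogorov errors up to time $T$ are at most $C_d\sqrt{(1+\log(T/p))/N}$. Part 1 follows from Theorem 4.1 and Proposition 5.1, in which $g\ge qm_0$.

For part 2, use (4.1) with $\varrho_t=r\varrho_\star$, where $1<r<\varrho/\varrho_\star$. Extend the kernel to $[0,2]$ by $Q(x,\cdot)=Q(\lfloor x\rfloor,\cdot)$. Every function $Qf$ is constant on each of three intervals, which gives (K).

Take $\eta_1=(1-u)\delta_0+u\delta_1$ with $u=1/(10N)$. With probability at least $0.9$, all particles start at $0$, and they then stay there. The measure $q^{-2k}\eta_1Q_{1,2k+1}$ has mass $ur^k$ at $1$, no mass at $2$, and mass at most $1+aur^k/(r-1)$ at $0$. Hence $\eta_{2k+1}(\{1\})\ge(2+a/(r-1))^{-1}$ as soon as $r^k\ge10N$. ∎

## 6 Concluding remarks

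Three points are not settled here. Theorem 4.1 does not give the order of the worst error at all levels when $q(1+\xi^{-2})\ge1$. Theorem 3.2 does not classify the moduli for which $\omega(\Delta)/\Delta$ is far from monotone. Finally, the square-root lower bound uses errors that all push in the same direction. Sampling errors are centered, so the exponent $1/4$ in Corollary 5.3 may not be optimal at $\varrho=\varrho_\star$.

## Appendix A. Proof of Proposition 4.4

At the critical level, mass can avoid the mixing kernel $P$ for a long time without decaying. While it does so, it keeps feeding the sets $D_t$. We therefore measure time by the growth of the mass of $D_t$. We prove a contraction each time this mass grows by a large factor, and a bound $C/(t-s)$ on each interval $[s,t]$ of bounded growth.

### A.1 Set-up

Shift time so that the interval of the proposition is $\{0,\dots,n\}$. The letters $s,t$ are now free. Fix a measurable $f$ with $0\le f\le1$, and put
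$$\gamma_0=\frac\mu{\mu Q_{0,n}1}+\frac{\mu'}{\mu'Q_{0,n}1},\qquad\gamma_j=\gamma_0Q_{0,j},\qquad Z_j=\gamma_j(D_j)\qquad(j\ge0).$$
By (4.2) and Lemma 4.3,
$$Z_j\le\gamma_j(1)\le CZ_j,\qquad Z_j\le Z_{j+1}\le C_1Z_j.$$

For $j\le n$, define
$$g_j=Q_{j,n}\big(f-\tfrac12\gamma_n(f)\big),\qquad I_j=\gamma_j(|g_j|),\qquad H_j=Z_j\|g_j\|.$$
Here $I_j$ is the weak norm and $H_j$ is the strong norm. Since $\gamma_n(1)=2$,
$$\gamma_j(g_j)=0,\qquad I_0\le I_1\le\dots\le I_n,\qquad I_j\le CH_j,\qquad H_n\le2.$$
Moreover $|\Phi_{0,n}(\mu)(f)-\Phi_{0,n}(\mu')(f)|\le I_0$. It suffices to prove that $I_0\le C/n$.

By (4.2),
$$Z_{j+1}-Z_j\ge\gamma_j\big(\mathbf 1_{D_j}(P_{j+1}(\cdot,D_{j+1})-1)\big)+a\,\gamma_j(\mathsf C_j\setminus D_j)+\gamma_jK_{j+1}(D_{j+1}),$$
and all three terms are nonnegative. For $j\ge1$ let
$$e_j=\gamma_{j-1}K_j(\mathsf C_j)+\gamma_j\big(\mathbf 1_{\mathsf C_j}|P_{j+1}1-1|\big).$$
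Split $\mathsf C_j$ into $D_j$ and $\mathsf C_j\setminus D_j$, and do the same at time $j+1$. The preceding inequality, used at times $j-1$, $j$ and $j+1$, gives $e_j\le C(Z_{j+2}-Z_{j-1})$. Hence
$$\sum_{j=1}^te_j\le CZ_t.\tag{A.1}$$

Finally, let $\pi_0=\gamma_0$ and $\pi_i=\gamma_{i-1}P_i$ for $i\geq 1$. Since $\gamma_r=\pi_r+\gamma_{r-1}K_r$,
$$\sum_{i\le r}\pi_iK_{i,j}=\gamma_rK_{r,j}\quad(r\le j),\qquad\text{so}\qquad\sum_{i<j}\pi_iK_{i,j}(\mathsf C_j)\le e_j.\tag{A.2}$$

### A.2 Paths without a $P$-step

**Lemma A.1.** *For $0\le r<j\le n$,*
$$(j-r)\,\gamma_rK_{r,j}1\le C\alpha_0^{(j-r)/2}Z_r+C\sum_{i=r+1}^je_i.\tag{A.3}$$
*For $0\le j\le n$,*
$$\sum_{r=0}^j\gamma_rK_{r,j}1\le CZ_j.\tag{A.4}$$

*Proof.* Fix $x$, and put $u_i=K_{r,i}(x,\mathsf C_i)$ and $o_i=K_{r,i}(x,\mathsf C_i^c)$. Then $o_{r+1}\le b$ and $o_{i+1}\le bu_i+\alpha_0o_i$. So, for $i>r$,
$$o_i\le b\,\alpha_0^{i-r-1}+b\sum_{r<l<i}\alpha_0^{i-1-l}u_l.$$
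By (4.3), $K_{r,j}1(x)\le2b(u_i+o_i)$ for $r<i\le j$. Summing over $(r+j)/2\le i\le j$ gives
$$(j-r)K_{r,j}1(x)\le C\alpha_0^{(j-r)/2}+C\sum_{i=r+1}^jK_{r,i}(x,\mathsf C_i).\tag{A.5}$$
Integrating against $\gamma_r$ proves (A.3).

By (A.2), the left side of (A.4) equals $\gamma_j(1)+\sum_{r<j}(j-r)\pi_rK_{r,j}1$. Integrate (A.5) against $\pi_r$, whose mass is at most $CZ_j$. Then sum over $r$, using (A.2) and (A.1). ∎

### A.3 The weak norm

**Lemma A.2.** *Let $0\le s<t\le n$ and $R=Z_t/Z_s$. Then*
$$I_s\le\Big(1-\frac cR\Big)I_t+\frac CR\,\|g_t\|\,\gamma_sK_{s,t}1.$$

*Proof.* For bounded $h\ge0$, let $\Xi(h)=\sum_{j=s}^{t-1}\sigma_{j+1}K_{j+1,t}h$. The second decomposition in (4.4), together with (4.2), gives
$$Q_{s,t}h\ge\Xi(h)\ \text{ on }D_s,\qquad\gamma_t(h)\le\gamma_sK_{s,t}h+CZ_t\,\Xi(h).$$
Apply this to $g_t^+$ and $g_t^-$, which both have $\gamma_t$-integral $I_t/2$. On $D_s$ we obtain
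$$Q_{s,t}g_t^+\wedge Q_{s,t}g_t^-\ge\frac{I_t/2-\|g_t\|\,\gamma_sK_{s,t}1}{CZ_t}.$$
Now integrate the identity $|g_s|=Q_{s,t}|g_t|-2(Q_{s,t}g_t^+\wedge Q_{s,t}g_t^-)$ against $\gamma_s$. ∎

### A.4 The strong norm

The point of the next lemma is that the coefficient of $\|g_t\|$ depends neither on $A$ nor on $t-s$.

**Lemma A.3.** *For every $A\ge1$ there is $C_A$ such that, if $0\le s<t\le n$ and $Z_t\le AZ_s$, then*
$$\|g_s\|\le4b\,\|g_t\|+C_A\,I_t/Z_s.$$

*Proof.* Multiply all the $\gamma_j$ by one constant so that $Z_s=1$. In this proof, $\lesssim$ hides constants that may depend on $A$, while $C$ does not depend on $A$.

*Step 1: the $P$-averages of $g$ have bounded variation.* For $s\le j<t$ and $x\in\mathsf C_j$, let $\bar P_{j+1}(x,\cdot)$ be the normalization of $P_{j+1}(x,\cdot)$. By (4.2) and $Z_j\ge1$,
$$a\,\frac{\sigma_{j+1}}{\sigma_{j+1}(1)}\le\bar P_{j+1}(x,\cdot)\le a^{-2}\pi_{j+1}\le a^{-2}\gamma_{j+1}.\tag{A.6}$$
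Put $\psi_j=\lambda^j\bar P_{j+1}g_{j+1}$, a function on $\mathsf C_j$, and put $p_j=\lambda^{-j}P_{j+1}1$, which vanishes off $\mathsf C_j$. Then $P_{j+1}g_{j+1}=p_j\psi_j$ and $\|\psi_j\|\le CI_t$. By (4.4), for $s\le r\le r'\le t$,
$$g_r=\sum_{j=r}^{r'-1}K_{r,j}(p_j\psi_j)+K_{r,r'}g_{r'}.\tag{A.7}$$

For $j\le t-2$,
$$\psi_j-\bar P_{j+1}\psi_{j+1}=\bar P_{j+1}\big[(\lambda^{-1}P_{j+2}1-1)\psi_{j+1}\big]+\lambda^j\bar P_{j+1}K_{j+2}g_{j+2}.$$
Let $F_j$ be the supremum norm of this function. Expand $g_{j+2}$ by (A.7) and use (A.6):
$$F_j\lesssim I_t\Big(\lambda-1+e_{j+1}+\sum_{l=j+2}^{t-1}\pi_{j+1}K_{j+1,l}(\mathsf C_l)\Big)+\pi_{j+1}K_{j+1,t}|g_t|.$$
We have $n(\lambda-1)\le1$. So (A.1) and (A.2) give $\sum_jF_j\lesssim I_t$.

Choose a value $d_j$ of $\psi_j$, set $d_t=0$, and let $v_j=\operatorname{osc}\psi_j+|d_j-d_{j+1}|$. For $j\le t-2$, the lower bound in (A.6) gives
$$\operatorname{osc}\psi_j\le(1-a)\operatorname{osc}\psi_{j+1}+2F_j.$$
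Also $|d_j-d_{j+1}|\le F_j+\operatorname{osc}\psi_{j+1}$. Since $v_{t-1}\lesssim I_t$, we conclude that
$$\max_j|d_j|+\sum_{j=s}^{t-1}v_j\lesssim I_t.\tag{A.8}$$

*Step 2: reduction to the partial sums of $d_j$.* Put $W_j=\lambda^{-j}w_j\in[\frac1{2b},1]$ and $U_j=\lambda^{-j}\mathbf 1_{\mathsf C_j}$. Let $\chi_j=W_j-K_{j+1}W_{j+1}\ge0$. By telescoping,
$$\sum_{j=r}^{t-1}K_{r,j}\chi_j+K_{r,t}W_t=W_r.\tag{A.9}$$
We claim that
$$\Big|p_j-\tfrac a2W_j-\tfrac a2\big(U_j-K_{j+1}U_{j+1}\big)\Big|\le C\chi_j.\tag{A.10}$$

- On $\mathsf C_j$, the left side is $\lambda^{-j}(P_{j+1}1-a)$, and $\chi_j=\lambda^{-j}(b-K_{j+1}1)/b$. The claim follows from $P_{j+1}1+K_{j+1}1\le a+b$.
- For $x\notin\mathsf C_j$, let $u=K_{j+1}(x,\mathsf C_{j+1})/\lambda$ and $o=K_{j+1}(x,\mathsf C_{j+1}^c)/\lambda$, so that $u+o\le\alpha$. The left side is $\frac a2\lambda^{-j}(\alpha-u)$, and $\chi_j=\lambda^{-j}(\alpha-u-\alpha o)\ge(1-\alpha_0)\lambda^{-j}(\alpha-u)$.

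Apply $K_{i,j}$ to (A.10) and sum over $j$. The terms involving $U$ telescope, and (A.9) controls the right side. Thus $\big|\sum_{j=i}^{t-1}K_{i,j}(p_j-\frac a2W_j)\big|\le C$, and so
$$\Big|\sum_{j=i}^{t-1}K_{r,j}\big(p_j-\tfrac a2W_j\big)\Big|\le CK_{r,i}1,\qquad r\le i<t.$$
In (A.7) with $r'=t$, first replace $\psi_j$ by $d_j$. Then replace $p_j$ by $\frac a2W_j$, using summation by parts and the last bound. We get
$$|g_r-h_r|\le C|d_r|+C\sum_{j=r}^{t-1}v_jK_{r,j}1,\qquad h_r:=\tfrac a2\sum_{j=r}^{t-1}d_jK_{r,j}W_j+K_{r,t}g_t.\tag{A.11}$$

Define
$$S_r=\tfrac a2\sum_{j=r}^{t-1}d_j,\qquad\Theta_r=\|g_t/W_t\|\vee\max_{r\le j\le t}|S_j|.$$
Another summation by parts gives $h_r=S_rW_r-\sum_{j=r}^{t-1}S_{j+1}K_{r,j}\chi_j+K_{r,t}g_t$. By (A.9),
$$|h_r-S_rW_r|\le\Theta_rW_r.\tag{A.12}$$
In particular, $\|g_s\|\le2\Theta_s+C_AI_t$ by (A.8) and (A.11). Since $\Theta_t\le2b\|g_t\|$, it remains to show that $\Theta_s-\Theta_t\lesssim I_t$.

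*Step 3: the zero mean limits the records of $|S_r|$.* Call $r\in\{s,\dots,t-1\}$ a record if $\Theta_r>\Theta_{r+1}$. At a record, $|S_r|=\Theta_r$. By symmetry under $g\mapsto-g$, we consider only records with $S_r=\Theta_r$. For these,
$$0<\Theta_r-\Theta_{r+1}\le S_r-S_{r+1}\le d_r.$$

Let $\ell\geq1$ be an integer depending on $A$, to be chosen below. The records with $r>t-\ell$ contribute $\lesssim I_t$ in total, by (A.8). For a record $r\le t-\ell$, put $V_r=\sum_{j=r}^{r+\ell-1}v_j$. Then $\psi_j\ge d_r-V_r$ for $r\le j<r+\ell$, and $|d_j|\le d_r+V_r$ for $r\le j\le r+\ell$.

Because $\Theta_{r+\ell}\le S_r$, (A.12) gives $h_{r+\ell}\ge-(S_r-S_{r+\ell})\ge-\ell(d_r+V_r)$. By (A.11),
$$g_{r+\ell}\ge-C\ell(d_r+V_r)-C\sum_{j=r+\ell}^{t-1}v_jK_{r+\ell,j}1.$$
Integrate (A.7), with $r'=r+\ell$, against $\gamma_r$. Since $\gamma_r(g_r)=0$, $d_r>0$ and $\gamma_r(p_r)\ge Z_r/2\ge1/2$, we obtain
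$$\tfrac12d_r\le C\ell\,d_r\,\gamma_rK_{r,r+\ell}1+CA\ell\,V_r+C\sum_{j=r}^{t-1}v_j\,\gamma_rK_{r,j}1.$$
By (A.3), the first term on the right is at most $C\big(A\alpha_0^{\ell/2}+\sum_{i=r+1}^{r+\ell}e_i\big)d_r$. Choose $\ell$ so that $CA\alpha_0^{\ell/2}\le1/4$. Using $d_r\lesssim I_t$ in the remaining part of that term, we find
$$d_r\lesssim I_t\sum_{i=r+1}^{r+\ell}e_i+V_r+\sum_{j=r}^{t-1}v_j\,\gamma_rK_{r,j}1.$$
By (A.1), (A.8) and (A.4), the sum of the right side over $s\le r\le t-\ell$ is $\lesssim I_t$. Hence $\Theta_s-\Theta_t\lesssim I_t$. ∎

### A.5 End of the proof

For $A>1$, define the *$A$-subdivision* $t=t_0>t_1>\dots>t_k=s$ of $[s,t]$ as follows. The point $t_{i+1}$ is the largest $j\in[s,t_i)$ with $Z_{t_i}\ge AZ_j$, or $s$ if there is none. Every ratio $Z_{t_i}/Z_{t_{i+1}}$ is at most $C_1A$. All of them, except possibly the last, are at least $A$.

*Step 1: an inequality for arbitrary growth.* Apply Lemma A.3 on the blocks of the $8b$-subdivision of $[s,t]$. On each block but the last, $H_{t_{i+1}}\le\frac12H_{t_i}+CI_t$. On the last, the same holds with $4b$ in place of $\frac12$. Since $Z_t/Z_s\le(8bC_1)^k$, there is a constant $\theta>0$ such that
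$$H_s\le C(Z_s/Z_t)^\theta H_t+CI_t,\qquad0\le s\le t\le n.\tag{A.13}$$

*Step 2: contraction.* Suppose that $A\le Z_t/Z_s\le C_1A$. We have $\gamma_sK_{s,t}1\le CZ_s$. So Lemma A.2 and (A.13) give, with $c_2,C_2$ independent of $A$,
$$I_s\le\Big(1-\frac{c_2}A\Big)I_t+\frac{C_2}{A^2}H_t,\qquad H_s\le C_2A^{-\theta}H_t+C_2I_t.$$
With $\beta=4C_2/A^2$,
$$I_s+\beta H_s\le\Big(1-\frac{c_2}A+\frac{4C_2^2}{A^2}\Big)I_t+\Big(\frac14+C_2A^{-\theta}\Big)\beta H_t.$$
Fix $A$ so large that both brackets are at most some $\tau<1$. Let $(t_i)$ be the $A$-subdivision of $[0,n]$. Iterating, and using (A.13) inside each block, we obtain
$$H_j\le C\tau^i\qquad\text{for }t_{i+1}\le j\le t_i.\tag{A.14}$$

*Step 3: decay inside a block.* Let $[s,t]=[t_{i+1},t_i]$ and $\ell=\lfloor\sqrt{t-s}\rfloor$. Put $r_k=t-k\ell$ for $0\le k\le\ell$, and $\beta_k=\gamma_{r_{k+1}}K_{r_{k+1},r_k}1/Z_{r_k}$ for $k<\ell$. By (A.3), (A.1) and $Z_t\le C_1AZ_s$,
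$$\sum_{k<\ell}\beta_k\le\frac C\ell\big(\ell\alpha_0^{\ell/2}+1\big)\le\frac C\ell.$$
Lemma A.2 and (A.14) give $I_{r_{k+1}}\le(1-c)I_{r_k}+C\tau^i\beta_k$. Therefore
$$I_s\le I_{r_k}\le C\tau^i\Big((1-c)^k+\sum_{l<k}(1-c)^{k-1-l}\beta_l\Big).$$
Summing over $\ell/2\le k\le\ell$ yields $\ell I_s\le C\tau^i/\ell$. Since $t-s\le4\ell^2$, we get $(t-s)I_s\le C\tau^i$.

Finally, $I_j$ is nondecreasing in $j$, so
$$nI_0\le\sum_i(t_i-t_{i+1})\,I_{t_{i+1}}\le C\sum_{i\ge0}\tau^i\le C.$$
This proves Proposition 4.4. ∎
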